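\documentclass[11pt,a4paper]{article}
\usepackage[centertags]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}
\makeatletter
\renewcommand\@biblabel[1]{}
\makeatother
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ch}{\widehat{\mathbb{C}}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title{\textbf{Recovering L\'evy Prices \\ from Optimal Procurement Policies: \\ Uniqueness up to Put--Call Duality and Its Limits}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.} In the inventory model of Chiarolla, Ferrari and Stabile (2015) without deterioration, a firm's optimal policy depends on the exponential L\'evy spot price only through its growth rate and one Wiener--Hopf constant. We ask how much of the price law can be read off the policies of firms with different discount rates. This amounts to asking whether at-the-money option prices, for one strike and all maturities, determine an exponential L\'evy model.

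For non-monotone prices we prove that they do, except that a martingale price cannot be told from its put--call dual. This holds among log-prices which have all exponential moments and are lattice or strongly non-lattice. If the price has a Brownian component, it holds among all models whose Laplace exponent is finite near $[0,1]$ and meromorphic in the plane. Explicit families of double exponential compound Poisson prices, and pairs of normal inverse Gaussian prices, show that identification can fail outside these classes. Finally, we give two markets with the same policies and different optimal revenues.

\smallskip
\textbf{MSC2020 subject classification}: 60G51, 93E20, 90B05, 91G20, 30D30.

\section{Introduction}

This paper studies what inventory decisions reveal about the market in which they are taken. Guo, Kaminsky, Tomecek and Yuen (2011) consider a firm which trades a commodity in the spot market in order to serve a random demand at a random time. Chiarolla, Ferrari and Stabile (2015) treat irreversible purchases at an exponential L\'evy price $P$. With linear holding costs, exponential demand and no deterioration, they find the optimal \textsl{base inventory} in closed form. The price law enters their formula only through
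\begin{equation}\label{kappa}
\delta:=\log\E[P_1],\qquad \kappa(\beta):=\E\Big[\inf_{0\le s\le T_\beta}\frac{P_{T_\beta}}{P_s}\Big]=\E\Big[\inf_{0\le s\le T_\beta}P_s\Big].
\end{equation}
Here $P_0=1$, the number $\beta$ is the sum of the firm's discount rate and the arrival rate of demand, and $T_\beta$ is an independent exponential time with rate $\beta$. A single firm thus compresses a whole L\'evy triplet into two numbers. Different firms have different $\beta$, however, and this leads to our question: \emph{when do two markets make every firm follow the same procurement rule?}

Inverse problems for stopping values and thresholds have been studied for diffusions (see Ekstr\"om \& Hobson, 2011; Klimmek, 2014). For L\'evy processes, the closest results we know answer a question of Vigon. Chaumont and Doney (2020), under exponential moments among other conditions, and Kwa\'snicki (2020), in general, show that one nontrivial space-time Wiener--Hopf factor determines the law of a random walk, and hence of a L\'evy process. That factor is a function of two variables. Our datum $\kappa$ is the factor at a \emph{single} value of the space variable. In financial terms, they use a half-line of strikes and we use one strike. L\'evy exponents can also be recovered from a continuum of power payoffs (Bouzianis \& Hughston, 2019). The literature on at-the-money prices extracts the Brownian coefficient and features of the small jumps from short maturities (see, e.g., Muhle-Karbe \& Nutz, 2011; Hoffmeyer \& Houdr\'e, 2026). There is reason to expect non-uniqueness from data as thin as ours: Braverman, Mallows and Shepp (1995) found many random walks $S$ with the same sequence $\E|S_n|$.

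In this paper we show that $\kappa$ nevertheless determines a non-monotone price within large nonparametric classes, up to one ambiguity. If $\delta=0$, then $P$ and its put--call dual induce the same policies. Theorem \ref{main} states that there is no other coincidence in each of three situations. In the first, both log-prices have all exponential moments, as Chiarolla et al.\ (2015) assume, and each is lattice or strongly non-lattice. In the second, both Laplace exponents are meromorphic and one of the prices has a Brownian component. This covers jump-diffusions with Gaussian, bounded or phase-type jumps. In the third, both log-prices are strongly non-lattice with meromorphic exponents, one of which is not rational. Exponents are always assumed finite near $[0,1]$.

The proof has two steps. We first continue $\kappa'/\kappa$ to its first branch point. There it yields the cross-ratio of $0$, $1$ and the two real roots of $\psi(z)=q$, where $\psi$ is the Laplace exponent. We then show that this cross-ratio, as a function of $q$, determines a meromorphic $\psi$ up to a M\"obius map in a suitable coordinate. The idea of turning moment identities into relations between inverse branches, and then using monodromy, comes from algebraic moment problems (see Duistermaat \& van der Kallen, 1998; Pakovich \& Muzychuk, 2009). Our functions are in general transcendental, with no control on their growth or singular values. We therefore build the monodromy group from Gross' star theorem. What makes the problem rigid is that the cross-ratio detects when a root passes through $0$ or $1$.

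Section \ref{formulation} sets up the model. Section \ref{equation} reduces the question to a functional equation, and Section \ref{monodromy} develops the tools to solve it. The main results are in Section \ref{characterization}. Section \ref{examples} contains examples and counterexamples, and Section \ref{conclusions} describes what remains open.

\section{Problem Formulation}\label{formulation}

\begin{definition}
A \emph{market} is a price process $P=e^X$, where $X$ is a L\'evy process with $X_0=0$ whose exponent $\psi(z):=\log\E[e^{zX_1}]$ is finite on an open interval containing $[0,1]$. We write $I$ for the largest such interval, $\sigma\ge0$ for the Brownian coefficient, $\Pi$ for the L\'evy measure, and $\delta=\psi(1)$. The market is
\begin{enumerate}
\item \emph{monotone} if $X$ or $-X$ is nondecreasing;
\item \emph{meromorphic} if $\psi$ extends to a meromorphic function on $\C$;
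\item \emph{regular} if it is either \emph{lattice}, i.e.\ $X$ lives on $h\mathbb Z$ for some $h>0$, or \emph{strongly non-lattice}, i.e.\ $\liminf_{|u|\to\infty}|\psi(iu)|>0$.
\end{enumerate}
If $\delta=0$, the \emph{dual} market is the one with exponent $\psi(1-z)$.
\end{definition}

\begin{remark}\hspace{1cm}
\begin{enumerate}
\item A market is strongly non-lattice if $\sigma>0$, or if $\Pi$ has a nonzero absolutely continuous part, or if $X$ has finite variation and nonzero drift.
\item The dual price is $1/P$ under the measure with density process $P$ (cf.\ Fajardo \& Mordecki, 2006). Duality exchanges upward and downward jumps.
\end{enumerate}
\end{remark}

\noindent Objects attached to a second market $\tilde P$ will carry a tilde.

Firms are those of Chiarolla et al.\ (2015), with zero deterioration rate. A firm discounts at rate $r>0$ and faces a demand $D>0$ at an exponential time $\Theta$ with rate $\lambda>0$. The demand is integrable with absolutely continuous distribution function $F_D$, and $D$, $\Theta$, $P$ are independent. The holding cost $c$ is convex, strictly increasing and $C^1$, with $c(0)=0$. The revenue multiplier is
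\[
G(y,D)=\alpha\min\{y,D\}-\alpha_p(D-y)^++\alpha_s(y-D)^+,
\]
with $\alpha\ge1$, $\alpha_p\ge0$ and $0<\alpha_s\le1$. We set $\beta:=r+\lambda$ and call the firm \emph{admissible} if $\beta-\delta>\lambda\alpha_s$.

Let the initial price be $p>0$, so that the spot price is $pP_t$. The inventory is $Y_t=y+\nu_t$. A policy $\nu$ is nondecreasing, left-continuous and adapted to the usual filtration of $P$, with $\nu_0=0$ and $\E\int_0^\infty e^{-\beta t}P_t\nu_t\,dt<\infty$. The value $V(p,y)$ is the supremum over policies of
\[
\mathcal J(p,y,\nu)=\E\Big[e^{-r\Theta}pP_\Theta G(Y_\Theta,D)-\int_0^\Theta e^{-rt}c(Y_t)dt-\int_{[0,\Theta)}e^{-rt}pP_t\,d\nu_t\Big].
\]
Integrating out $\Theta$ and $D$, and using
\[
\E\int_{[0,\infty)} e^{-\beta t}P_t\,d\nu_t=(\beta-\delta)\E\int_0^\infty e^{-\beta t}P_t\nu_t\,dt
\]
(Chiarolla et al., 2015, Section 3), one gets
\begin{equation}\label{reduced}
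\mathcal J(p,y,\nu)-\mathcal J(p,y,0)=\E\int_0^\infty e^{-\beta t}\int_y^{Y_t}\big(pP_tU(x)-c'(x)\big)dx\,dt,
\end{equation}
where
\[
U(x):=\lambda\big[\alpha_s+(\alpha+\alpha_p-\alpha_s)(1-F_D(x))\big]-(\beta-\delta).
\]
For an admissible firm $U$ is continuous, nonincreasing and eventually negative. For $x>0$ define the \emph{trigger price}
\begin{equation}\label{trigger}
p^*(x):=\frac{c'(x)}{\kappa(\beta)U(x)}\ \text{ if }U(x)>0,\qquad p^*(x):=\infty\ \text{ otherwise}.
\end{equation}
It is continuous and nondecreasing with values in $(0,\infty]$.

The next result is of a known type (cf.\ Boyarchenko, 2004; Riedel \& Su, 2011; Ferrari \& Salminen, 2016). We include a proof, based on the representation idea of Bank and El Karoui (2004), in order to show that $p^*$ is determined by the firm's behaviour.

\begin{proposition}\label{policy}
For an admissible firm let $\ell^*_t:=\sup\{x>0:p^*(x)<pP_t\}\vee0$. Then $\nu^*_t:=\sup_{s<t}(\ell^*_s-y)^+$, $\nu^*_0:=0$, is optimal. With $\overline P_t:=\sup_{s\le t}P_s$,
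\begin{equation}\label{value}
V(p,y)=\mathcal J(p,y,0)+\frac1\beta\int_y^\infty\E\big[\big(\kappa(\beta)U(x)p\overline P_{T_\beta}-c'(x)\big)^+\big]dx.
\end{equation}
For $y>0$, every optimal policy has $\nu_{0+}>0$ if $p>p^*(y)$, and $\nu_{0+}=0$ if $p<p^*(y)$.
\end{proposition}

\begin{proof}
Let $\tau_x:=\inf\{t:Y_t>x\}$. By Fubini's theorem \eqref{reduced} equals $\int_y^\infty j_x(\tau_x)dx$, where $j_x(\tau):=\E\int_\tau^\infty e^{-\beta t}(pP_tU(x)-c'(x))dt$. The Wiener--Hopf factorization gives $\E[P_{T_\beta}]=\kappa(\beta)\E[\overline P_{T_\beta}]$. Hence, by the strong Markov property,
\begin{align*}
j_x(\tau)&=\E\int_\tau^\infty e^{-\beta t}\Big(\kappa(\beta)U(x)p\sup_{\tau\le s\le t}P_s-c'(x)\Big)dt\\
&\le\E\int_0^\infty e^{-\beta t}\big(\kappa(\beta)U(x)p\overline P_t-c'(x)\big)^+dt.
\end{align*}
Equality holds for $\tau=\inf\{t:pP_t>p^*(x)\}$, which is the time $\tau_x$ of the bounded policy $\nu^*$. This proves optimality and \eqref{value}. Any optimal policy must give equality for a.e.\ $x>y$. Equality forces $\tau_x=0$ a.s.\ if $p>p^*(x)$, and $\tau_x>0$ a.s.\ if $p<p^*(x)$. The last claim follows by taking $x$ close to $y$.
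\end{proof}

\begin{definition}
Two markets are \emph{procurement equivalent} if every firm which is admissible in both has the same trigger price function in both.
\end{definition}

\section{Reduction to a Functional Equation}\label{equation}

Set $m(t):=\E[\min\{1,P_t\}]$, so that $1-m(t)$ is the undiscounted value of a put struck at the current price. Let $\hat m(q):=\int_0^\infty e^{-qt}m(t)dt$.

\begin{lemma}\label{atm}
For two markets, $\kappa=\tilde\kappa$ on $(0,\infty)$ if and only if $m=\tilde m$. For this it suffices that $\kappa(\beta_n)=\tilde\kappa(\beta_n)$ along a sequence $0<\beta_1<\beta_2<\dots$ with $\sum1/\beta_n=\infty$. The markets are procurement equivalent if and only if $\delta=\tilde\delta$ and $\kappa=\tilde\kappa$.
\end{lemma}

\begin{proof}
Spitzer's identity (Sato, 1999, Section 45) reads
\[
\log\kappa(q)=\int_0^\infty e^{-qt}\,\frac{m(t)-1}{t}\,dt,
\]
and $m$ is continuous. This gives the first claim. The function $\kappa(q)/q$ is the Laplace transform of $\E[\inf_{s\le t}P_s]$, so it is bounded and holomorphic on $\re q>\beta_1/2$. The second claim follows from the Blaschke condition.

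If $\delta=\tilde\delta$ and $\kappa=\tilde\kappa$, the trigger prices agree by \eqref{trigger}. Conversely, for each large $\beta$ take $r=\lambda=\beta/2$, exponential demand, and $\alpha$ so large that $U,\tilde U>0$ near $0$. Equivalence gives $\kappa(\beta)U=\tilde\kappa(\beta)\tilde U$ there. Since $U$ is strictly decreasing and $U-\tilde U=\delta-\tilde\delta$, we get $\kappa(\beta)=\tilde\kappa(\beta)$ and $\delta=\tilde\delta$.
\end{proof}

For the rest of this section we make the following

\begin{assumption}\label{ass}
The market $P$ is regular, meromorphic and not monotone.
\end{assumption}

Let $h>0$ be the maximal span of $X$ in the lattice case, and $h:=0$ otherwise. Define
\[
w(z):=\frac{z}{1-z}\quad(h=0),\qquad w(z):=\frac{\sinh(hz/2)}{\sinh(h(1-z)/2)}\quad(h>0).
\]
For $h>0$ this is a M\"obius function of $e^{hz}$. In both cases $w$ is a covering map from $\C$ onto $\Ch\setminus E$, where $\Ch$ is the Riemann sphere and
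\[
E:=\{-e^{-h/2},-e^{h/2}\}.
\]
Also $w(0)=0$, $w(1)=\infty$, $w>0$ on $(0,1)$ and $w(1-z)=1/w(z)$. Since $\psi$ has period $2\pi i/h$ when $h>0$, we may write
\[
\psi=\Phi\circ w,\qquad \Phi\text{ meromorphic on }\Ch\setminus E,\qquad\Phi(0)=0,\quad\Phi(\infty)=\delta.
\]
We call $\Phi$ the \emph{symbol} of the market. The dual market has symbol $\Phi(1/w)$.

Let $L_x$ be the upward line $\re z=x$ if $h=0$, and its part $|\im z|\le\pi/h$ if $h>0$. Then
\begin{equation}\label{fourier}
m(t)=\frac1{2\pi i}\int_{L_{1/2}}e^{t\psi(z)}\frac{w'(z)}{w(z)}dz=\frac1{2\pi i}\oint_{|w|=1}e^{t\Phi(w)}\frac{dw}{w}.
\end{equation}
Indeed, Mellin inversion for $\min\{1,\cdot\}$ gives, in every market,
\begin{equation}\label{mellin}
m(t)=\frac1{2\pi i}\int_{\re z=x}\frac{e^{t\psi(z)}}{z(1-z)}dz,\qquad0<x<1.
\end{equation}
If $h=0$ this is \eqref{fourier}. If $h>0$, the sum of $1/(z(1-z))$ over the periods is $\frac h2\coth\frac{hz}2+\frac h2\coth\frac{h(1-z)}2=w'/w$.

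On $I$ we have $\psi''>0$, and $\psi\to+\infty$ at both ends. At an infinite end this holds because $X_1$ takes both signs. A finite end is a singular point of the Laplace transform $e^\psi$ (Widder, 1941, Chapter II, Theorem 5b), hence a pole of $\psi$. So $\psi$ has a unique minimizer $\theta\in I$. With $q_*:=\psi(\theta)$, there is an increasing real analytic diffeomorphism $z(\cdot):\R\to I$ such that
\[
\psi(z(s))=q_*+s^2.
\]
Define $g(s):=w(z(s))$, and $s_0<s_1$ by $z(s_0)=0$ and $z(s_1)=1$. On $\R$ the function $g$ has one zero, at $s_0$, and one pole, at $s_1$. Both are simple, and
\begin{equation}\label{s01}
s_0^2=-q_*,\qquad s_1^2=\delta-q_*.
\end{equation}

\begin{lemma}\label{strip}
For all small $\eta>0$ and every neighbourhood $N$ of $\theta$, the function $|\psi-q_*|$ is bounded away from zero on $\bigcup_{|x-\theta|\le\eta}L_x\setminus N$.
\end{lemma}

\begin{proof}
As $\theta$ is an isolated zero of $\psi-q_*$, it suffices to prove the following: if $x_n\to\theta$, $x_n+iu_n\in L_{x_n}$ and $\psi(x_n+iu_n)\to q_*$, then $u_n\to0$. Taking real parts gives
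\[
\tfrac12\sigma^2u_n^2+\int e^{x_n\xi}(1-\cos u_n\xi)\,\Pi(d\xi)\to0.
\]
Thus $\sigma u_n\to0$ and $\int_{|\xi|\le K}|e^{iu_n\xi}-1|^2\Pi(d\xi)\to0$ for every $K$. Now
\[
\psi(x_n+iu_n)-\psi(x_n)-\psi(iu_n)=i\sigma^2x_nu_n+\int(e^{x_n\xi}-1)(e^{iu_n\xi}-1)\,\Pi(d\xi).
\]
The integral over $|\xi|\le K$ tends to zero by the Cauchy--Schwarz inequality. The rest is uniformly small for large $K$. Hence $\psi(iu_n)\to0$, and regularity gives $u_n\to0$.
\end{proof}

\begin{proposition}\label{cross}
Let $P$ satisfy Assumption \ref{ass}, and let $\tilde P$ be regular and meromorphic with $\tilde m=m$. Then $\tilde P$ is not monotone, $(\tilde q_*,\tilde s_0,\tilde s_1,\tilde\delta)=(q_*,s_0,s_1,\delta)$, and
\begin{equation}\label{FE}
g(s)\,\tilde g(-s)=g(-s)\,\tilde g(s)
\end{equation}
as meromorphic functions near $\R$.
\end{proposition}

\begin{proof}
For $x\in I\setminus\{0,1\}$ and $q>\psi(x)$ put
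\[
N_x(q):=\frac1{2\pi i}\int_{L_x}\frac{w'(z)}{w(z)}\,\frac{dz}{q-\psi(z)}.
\]
This is real analytic in $q$, because $\re\psi(z)\le\psi(\re z)$. By \eqref{fourier}, $\hat m=N_{1/2}$ for large $q$. In the contour shifts below the horizontal sides do not contribute, by periodicity if $h>0$ and because $w'/w=O(|z|^{-2})$ if $h=0$.

Take $\eta$ as in Lemma \ref{strip}, with $0,1\notin(\theta,\theta+\eta]$. By Cauchy's theorem the functions $N_x$, $\theta<x\le\theta+\eta$, agree on their common domains. They define a real analytic function $N$ on $(q_*,\infty)$. For large $q$, the difference $\hat m-N$ comes from possible residues at $0$ and $1$, so it is rational. Thus $\hat m$ continues meromorphically along $(q_*,\infty)$.

Let $q=q_*+s^2$ with $s>0$ small, and take $x\in(\theta,z(s))$. By Lemma \ref{strip}, the only zero of $q-\psi$ between $L_x$ and $L_{\theta+\eta}$ is $z(s)$. By the same lemma, the integral over $L_{\theta+\eta}$ is holomorphic in $q$ near $q_*$. Shifting the contour and using $\psi'(z(s))z'(s)=2s$, we obtain
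\begin{equation}\label{local}
\hat m(q_*+s^2)=B(s^2)+\frac{g'(s)}{2s\,g(s)},
\end{equation}
with $B$ meromorphic near $0$. The odd part of the right-hand side is $R(s)/(4s)$, where
\[
R(s):=\frac{g'(s)}{g(s)}+\frac{g'(-s)}{g(-s)}.
\]
The function $R$ is meromorphic near $\R$, and for odd $k\ge1$
\begin{equation}\label{moments}
\sum_{x\in\R}x^k\operatorname{Res}_{x}R=2(s_0^k-s_1^k)\ne0.
\end{equation}
So $R\not\equiv0$, and $\hat m$ does not continue meromorphically across $q_*$.

In a monotone market $m(t)$ is $1$ or $e^{\delta t}$, and $\hat m$ is rational. Hence $\tilde P$ is not monotone, and the above applies to it. It follows that $\tilde q_*=q_*$, and then $\tilde R=R$ by \eqref{local}. Using \eqref{moments} with $k=1,3$, we find that $(\tilde s_0,\tilde s_1)$ is $(s_0,s_1)$ or $(-s_1,-s_0)$. In the second case \eqref{s01} gives $s_1^2=\tilde s_0^2=s_0^2$, so $s_1=-s_0$ and the two cases coincide. Then $\tilde\delta=\delta$ by \eqref{s01}.

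Finally, $H:=\tilde g/g$ is analytic and zero-free on $\R$. The logarithmic derivative of $H(s)/H(-s)$ is $\tilde R-R=0$. So $H$ is even, which is \eqref{FE}.
\end{proof}

\section{Monodromy of the Symbols}\label{monodromy}

Locally, \eqref{FE} leaves an arbitrary even factor $H$ free. To remove it we continue the equation through the complex plane. In this section $\Phi$ and $\tilde\Phi$ are the symbols of two markets, possibly equal, which satisfy Assumption \ref{ass}.

A \emph{branch} of $\Phi^{-1}$ at $q\in\C$ is a holomorphic germ $a$ with values in $\Ch\setminus E$ such that $\Phi\circ a=\mathrm{id}$. It is determined by the point $a(q)$. All continuations below are continuations as branches. We use two classical results.
\begin{description}
\item[Gross' star theorem] (Nevanlinna, 1970, Chapter XI, \S1). A holomorphic germ of the inverse of a nonconstant meromorphic function on $\C$ can be continued along almost every ray from its centre.
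\item[Rad\'o's theorem] (Rudin, 1987, Theorem 12.14). A continuous function on a disc which is holomorphic off its zero set is holomorphic.
\end{description}
Since $\psi=\Phi\circ w$ and $w$ is a covering map, Gross' theorem applies to branches of $\Phi^{-1}$, and likewise to those of $\tilde\Phi^{-1}$.

Call a segment $[q,q']$ \emph{good} if its endpoints are not critical values of $\Phi$ or $\tilde\Phi$, and every branch of $\Phi^{-1}$ and $\tilde\Phi^{-1}$ at either endpoint continues along it. Countably many inverse maps, defined on discs, represent all branches. For each of them, continuation along $[q,q']$ is an open condition. So the good pairs form a Borel subset of $\C^2$. It has full measure by the theorems of Gross and Fubini. Hence
\[
\mathcal Q:=\{q\in\C:[q,q']\text{ is good for a.e.\ }q'\}
\]
has full measure. A \emph{good polygon} is a finite chain of good segments with vertices in $\mathcal Q$. Continuation along it is a bijection between the branches at its endpoints, and it preserves algebraic identities among them.

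Let $\mathcal Y$ be $\Ch\setminus E$ with the poles and critical points of $\Phi$ removed. It is open and connected.

\begin{lemma}\label{polygons}\hspace{1cm}
\begin{description}
\item[(i)] A path with endpoints in $\mathcal Q$ is a uniform limit of good polygons with the same endpoints. Finitely many branches which continue along the path have the same continuations along all sufficiently close polygons.
\item[(ii)] If $q,q'\in\mathcal Q$, any branch of $\Phi^{-1}$ at $q$ is carried to any branch of $\Phi^{-1}$ at $q'$ by some good polygon.
\end{description}
\end{lemma}

\begin{proof}
For (i), choose the vertices successively near the points of a fine partition of the path. At each step only a null set is excluded. This includes the last interior vertex, which must form good segments with both neighbours. The second statement is the usual stability of analytic continuation. For (ii), join the values of the two branches by a path in $\mathcal Y$, and apply (i) to its image under $\Phi$.
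\end{proof}

Given a base point $q_1\in\mathcal Q$, the closed good polygons at $q_1$ induce a group $\Gamma$. It permutes the branches of $\Phi^{-1}$ at $q_1$ and, simultaneously, those of $\tilde\Phi^{-1}$. We write $\Gamma_a$ for the stabilizer of a branch $a$.

\begin{lemma}\label{mobius}
Let $a$ and $e$ be branches at $q_1$ of $\Phi^{-1}$ and $\tilde\Phi^{-1}$, respectively. If $\Gamma_a=\Gamma_e$, then $e=M\circ a$ for a M\"obius map $M$, and $\Phi=\tilde\Phi\circ M$.
\end{lemma}

\begin{proof}
Continue the pair $(a,e)$ along all paths along which both germs continue. We claim that two resulting pairs have the same first germ if and only if they have the same second germ. Suppose not. Prolong the two paths slightly so that they end at a common point of $\mathcal Q$, and replace them by good polygons using Lemma \ref{polygons}(i). The first polygon followed by the reverse of the second fixes exactly one of $a$ and $e$, a contradiction.

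Therefore the rule $\varphi(a'(q)):=e'(q)$, for all continued pairs $(a',e')$, defines an injective holomorphic map on an open set $O\subset\mathcal Y$. It satisfies $\tilde\Phi\circ\varphi=\Phi$. By Lemma \ref{polygons}(ii), $O$ contains $\Phi^{-1}(\mathcal Q)$, which is dense in $\mathcal Y$.

Let $x\in\mathcal Y$, and let $N$ be a neighbourhood of $x$ which $\Phi$ maps conformally onto a disc. Any two points of $N\cap\Phi^{-1}(\mathcal Q)$ are joined within $N\cap O$ by the lift of a good polygon in that disc. Such points are dense, so $N\cap O$ is connected. Shrinking $N$, we see that the cluster set of $\varphi$ at $x$ is a decreasing intersection of continua, hence a continuum. It lies in the countable set $\tilde E\cup\tilde\Phi^{-1}(\Phi(x))$, so it is a single point. Thus $\varphi$ extends to a continuous map $\mathcal Y\to\Ch$.

Off $\varphi^{-1}(\tilde E)$ we still have $\tilde\Phi\circ\varphi=\Phi$. There $\varphi$ is holomorphic by local inversion of $\tilde\Phi$; points sent to critical points of $\tilde\Phi$ would be isolated, hence removable. Since $\tilde E$ is finite, Rad\'o's theorem shows that $\varphi$ is holomorphic on all of $\mathcal Y$.

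A continuous open map which is injective on a dense open set is injective. So $\varphi$ is injective on $\mathcal Y$, and it has no isolated essential singularity. It therefore extends, still injectively, first across the poles and critical points of $\Phi$ and then across $E$. Hence it is a M\"obius map.
\end{proof}

The next lemma lets us compare stabilizers. Let $q_0\in\C$ be such that neither $0$ nor $\infty$ is a multiple root of $\Phi=q_0$ or of $\tilde\Phi=q_0$. Consider branches at a point close to $q_0$. If $\Phi(0)=q_0$, we call \emph{small} the branch given by the local inverse of $\Phi$ at $0$. If $\Phi(\infty)=q_0$, we call \emph{large} the one given by the local inverse at $\infty$. We use the same terms for $\tilde\Phi$. Each symbol thus has at most one small and at most one large branch.

\begin{lemma}\label{size}
Let $q_1\ne q_0$ be close enough to $q_0$. Let $a_1,\dots,a_4$ be branches at $q_1$, each of $\Phi^{-1}$ or of $\tilde\Phi^{-1}$, with $a_1a_2=a_3a_4$. If $a_1$ is small, then $a_2$ is large or one of $a_3,a_4$ is small. The same holds with the words small and large interchanged.
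\end{lemma}

\begin{proof}
Near $0$, each symbol is either injective with value $q_0$ at $0$, or bounded away from $q_0$. The same is true near $\infty$. So there is $\epsilon>0$ such that, for all $q_1$ near $q_0$, every branch which is not small has $|a(q_1)|\ge\epsilon$, and every branch which is not large has $|a(q_1)|\le1/\epsilon$. If the conclusion fails, then $|a_1(q_1)|\ge\epsilon^3$. But small branches tend to $0$ as $q_1\to q_0$. For the last statement take reciprocals.
\end{proof}

\section{Characterization of Equivalent Markets}\label{characterization}

We first show that $\kappa$ determines the symbol up to duality and a dilation.

\begin{theorem}\label{structure}
Let $P$ and $\tilde P$ be regular meromorphic markets with $\kappa=\tilde\kappa$, and let $P$ be non-monotone. Then $\tilde P$ is non-monotone and $\tilde\delta=\delta$. After possibly replacing $\tilde P$ by its dual when $\delta=0$, there is $\rho>0$ such that
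\begin{equation}\label{dilation}
\Phi(w)=\tilde\Phi(\rho w).
\end{equation}
\end{theorem}

\begin{proof}
By Lemma \ref{atm}, Proposition \ref{cross} applies. Near any real $s\ne0$ we may use $q=q_*+s^2$ as a coordinate. Then
\[
a(q):=g(s),\quad b(q):=g(-s),\qquad\tilde a(q):=\tilde g(s),\quad\tilde b(q):=\tilde g(-s)
\]
are two distinct branches of $\Phi^{-1}$ and two distinct branches of $\tilde\Phi^{-1}$. For a base point $q_1\in\mathcal Q$ in their domain, \eqref{FE} gives
\begin{equation}\label{orbit}
(\gamma a)(\gamma\tilde b)=(\gamma b)(\gamma\tilde a),\qquad\gamma\in\Gamma.
\end{equation}
In each case below, the condition on $q_0$ in Lemma \ref{size} holds because $\psi'(z(s))$ and $\tilde\psi'(\tilde z(s))$ vanish only at $s=0$. We take $q_1\in\mathcal Q$ as in that lemma.

\emph{Case 1: $\delta\ne0$.} Suppose first that $s_0\ne0$. Take $s$ near $s_0$ and $q_0=0$. Then $a$ and $\tilde a$ are small, and there are no large branches. If $\gamma\in\Gamma_a$, then $\gamma b\ne a$, so $\gamma b$ is not small. By \eqref{orbit} and Lemma \ref{size}, $\gamma\tilde a$ is small; that is, $\gamma\in\Gamma_{\tilde a}$. By symmetry $\Gamma_a=\Gamma_{\tilde a}$. If $s_0=0$, take $s$ near $s_1$ and $q_0=\delta$. Now $a$ and $\tilde a$ are large, there are no small branches, and the same argument gives $\Gamma_a=\Gamma_{\tilde a}$.

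\emph{Case 2: $\delta=0$.} By \eqref{s01}, $s_1=-s_0>0$. Take $s$ near $s_0$ and $q_0=0$. Then $a,\tilde a$ are small and $b,\tilde b$ are large. From \eqref{orbit} and Lemma \ref{size} we get
\[
\Gamma_a\subset\Gamma_{\tilde a}\cup\Gamma_{\tilde b},\qquad\Gamma_{\tilde a}\subset\Gamma_a\cup\Gamma_b,\qquad\Gamma_{\tilde b}\subset\Gamma_a\cup\Gamma_b.
\]
No group is the union of two proper subgroups. Hence $\Gamma_a\subset\Gamma_e\subset\Gamma_f$ for some $e\in\{\tilde a,\tilde b\}$ and $f\in\{a,b\}$.

Let $s$ travel to $-s$, staying close to the real axis and avoiding $0$. Then $q$ describes a closed path which interchanges $a$ and $b$. By Lemma \ref{polygons}(i), some element of $\Gamma$ interchanges them too. Conjugation by it shows that $\Gamma_a\subset\Gamma_b$ implies $\Gamma_a=\Gamma_b$. So $\Gamma_a=\Gamma_e$, whichever branch $f$ is.

\emph{Conclusion.} If $\Gamma_a=\Gamma_{\tilde a}$, Lemma \ref{mobius} gives $\Phi=\tilde\Phi\circ M$ and $\tilde g=M\circ g$. The latter identity extends along $\R$. Evaluating it at $s_0$ and $s_1$ gives $M(w)=\rho w$. Here $\rho>0$, since $g$ and $\tilde g$ are positive on $(s_0,s_1)$. Otherwise $\delta=0$ and $\Gamma_a=\Gamma_{\tilde b}$. Then $\tilde g(-s)=M(g(s))$, and in the same way $M(w)=1/(\rho w)$ with $\rho>0$. This is \eqref{dilation} for the dual of $\tilde P$.
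\end{proof}

We now remove the dilation and obtain our main result.

\begin{theorem}\label{main}
Let $P$ and $\tilde P$ be markets, with $P$ non-monotone. Assume one of the following:
\begin{description}
\item[(a)] both are regular and $I=\tilde I=\R$;
\item[(b)] both are meromorphic and $\sigma>0$;
\item[(c)] both are meromorphic and strongly non-lattice, and $\psi$ is not rational.
\end{description}
Then the following statements are equivalent:
\begin{description}
\item[(i)] $P$ and $\tilde P$ are procurement equivalent;
\item[(ii)] $\kappa(\beta)=\tilde\kappa(\beta)$ for all $\beta>0$;
\item[(iii)] $\E[(1-P_t)^+]=\E[(1-\tilde P_t)^+]$ for all $t>0$;
\item[(iv)] $\tilde P$ has the law of $P$, or else $\delta=0$ and $\tilde P$ has the law of the dual of $P$.
\end{description}
\end{theorem}

\begin{proof}
Lemma \ref{atm} gives (i)$\Rightarrow$(ii)$\Leftrightarrow$(iii). Since $P_t\min\{1,1/P_t\}=\min\{1,P_t\}$, dual markets have the same $m$, so it also gives (iv)$\Rightarrow$(i). We assume (ii) and prove (iv). Whenever Theorem \ref{structure} applies we may assume \eqref{dilation}, because (iv) is unaffected by dualizing $\tilde P$.

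\emph{Under (a).} The symbol $\Phi$ is holomorphic off $E$. It is unbounded near each point of $E$, because $\psi(x)\to\infty$ as $x\to\pm\infty$. The same holds for $\tilde\Phi$, so \eqref{dilation} gives $\tilde E=\rho E$. Thus $e^{\pm\tilde h/2}=\rho e^{\pm h/2}$. Hence $\rho=1$, $\tilde h=h$ and $\tilde\psi=\psi$.

\emph{Under (c).} Here $h=\tilde h=0$, and $-1$ is an essential singularity of $\Phi$. By \eqref{dilation}, $-\rho$ is an essential singularity of $\tilde\Phi$. Hence $\rho=1$.

\emph{Under (b).} We first recover $\sigma$ by the known short-maturity limit. In any market, \eqref{mellin} gives
\[
\frac{1-m(t)}{\sqrt t}=\frac1{2\pi}\int_\R\frac{1-e^{t\psi(1/2+iv/\sqrt t)}}{t/4+v^2}dv\ \longrightarrow\ \frac{\sigma}{\sqrt{2\pi}}\qquad(t\downarrow0).
\]
Indeed $\psi(1/2+iu)/u^2\to-\sigma^2/2$ as $|u|\to\infty$, and for $t\le1$ the integrand is bounded by a constant times $\min\{1,v^{-2}\}$. So $\tilde\sigma=\sigma>0$, and both markets are strongly non-lattice. By case (c) we may assume that $\psi$ is rational, and then so is $\tilde\psi$ by \eqref{dilation}. If $\rho=1$ we are done, so suppose $\rho\ne1$.

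Since $\psi(z)\sim\sigma^2z^2/2$ at infinity, there is a function $Z$, meromorphic near $v=\infty$, with $\psi(Z(v))=v^2$ and $Z(v)\sim\sqrt2\,v/\sigma$. Put $k(v):=w(Z(v))$, so that $k(\infty)=-1$. For large $v>0$, the roots of $\psi=v^2$ other than $Z(\pm v)$ lie near the finite poles of $\psi$. Closing the contour of $N_{1/2}$ to the right gives
\[
\hat m(v^2)=B_\infty(v^2)+\frac{k'(v)}{2v\,k(v)}.
\]
Here $B_\infty(q)$ is an integral over fixed circles around $1$ and around the poles to the right of $L_{1/2}$, so it is holomorphic for large $|q|$. Comparing odd parts for the two markets shows that $k(v)\tilde k(-v)/(k(-v)\tilde k(v))$ is constant. Its value at infinity is $1$. By \eqref{dilation},
\[
a:=k(v),\qquad b:=k(-v),\qquad a':=\tilde k(v)/\rho,\qquad b':=\tilde k(-v)/\rho
\]
are branches of $\Phi^{-1}$ in the variable $q=v^2$, and $ab'=ba'$. They are pairwise distinct, since $a\neq b$ tend to $-1$ while $a'\neq b'$ tend to $-1/\rho$.

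We apply Section \ref{monodromy} to the pair $(\Phi,\Phi)$, with $q_0$ chosen as in the proof of Theorem \ref{structure}. By Lemma \ref{polygons}(ii) we can carry the four branches to $q_1$ so that $a$ becomes small (large, if $s_0=0$). They remain distinct. If $\delta\ne0$, this contradicts Lemma \ref{size}.

Hence $\delta=0$. By Lemma \ref{size} and distinctness, for every $\gamma\in\Gamma$ the branch $\gamma a$ is small if and only if $\gamma b'$ is large. Thus $b'$ is large and $\Gamma_a=\Gamma_{b'}$. Lemma \ref{mobius} gives $b'=M\circ a$ with $\Phi=\Phi\circ M$, and $M(0)=\infty$. Now choose $\gamma$ such that $\gamma a$ is large. Then $\gamma b'$ is small by Lemma \ref{size}, so $M(\infty)=0$. Therefore $M(w)=C/w$ for a constant $C$, and $ab'=C$. Carrying the branches back and letting $v\to\infty$, we find $C=1/\rho$. Consequently
\[
\tilde\Phi(w)=\Phi(w/\rho)=\Phi(M(w/\rho))=\Phi(1/w),
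\]
and $\tilde P$ is the dual of $P$.
\end{proof}

\begin{remark}\hspace{1cm}
\begin{enumerate}
\item Conditions (ii) and (iii) do not assume that $\delta$ is known. If it is known, then by Lemma \ref{atm} one finite trigger price from each of a sequence of known firms suffices, provided the $\beta_n$ increase strictly and $\sum1/\beta_n=\infty$.
\item The exercise boundary of a perpetual American put with unit strike and discount rate $\beta$ is $\kappa(\beta)$ (Mordecki, 2002). So, under (a), (b) or (c), this boundary as a function of the discount rate also identifies a fixed non-monotone price law up to duality.
\item Monotone prices must be excluded. By Lemma \ref{atm}, all nondecreasing prices with the same $\delta$ are procurement equivalent, and so are all nonincreasing ones.
\end{enumerate}
\end{remark}

\section{Explicit Results}\label{examples}

\subsection{Jump-Diffusion Prices: Equal Policies, Different Revenues}

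The jump-diffusion example of Chiarolla et al.\ (2015) has upward exponential jumps with parameter $l>1$ and intensity $\vartheta>0$. Its exponent is
\[
\psi(z)=\frac{\sigma^2}2z(z-1)+\mu z+\frac{\vartheta z}{l-z},\qquad\delta=\mu+\frac{\vartheta}{l-1}.
\]
Let $\sigma>0$. If $\delta\ne0$, no other meromorphic market induces the same policies, by Theorem \ref{main}(b). If $\delta=0$, exactly one other does. It is the jump-diffusion with \emph{downward} exponential jumps of parameter $l-1$ and intensity $\vartheta l/(l-1)$. Firms follow the same rules in these two markets, but they are not indifferent between them.

\begin{proposition}
Let $P$ and $\tilde P$ be procurement equivalent markets. Suppose that $P$ has upward jumps and $\tilde P$ has none. Then $V(p,y)>\tilde V(p,y)$ for every admissible firm, every $p>0$ and every $y$ with $U(y)>0$.
\end{proposition}

\begin{proof}
The term $\mathcal J(p,y,0)$ depends on the market only through $\delta$. There is an interval of $x>y$ on which $p<p^*(x)<\infty$. By \eqref{value}, it thus suffices to show that $C(K):=\E[(\overline P_{T_\beta}-K)^+]$ equals $\tilde C(K)$ for $K\le1$ and exceeds it for $K>1$.

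The mean $\Lambda:=\E[\overline P_{T_\beta}]=\beta/((\beta-\delta)\kappa(\beta))>1$ is the same in both markets, which settles $K\le1$. For $K>1$ let $\tau:=\inf\{t:P_t>K\}$. By the strong Markov property,
\[
C(K)=\E[e^{-\beta\tau}(\Lambda P_\tau-K);\tau<\infty]\ge(\Lambda-1)K\,\E[e^{-\beta\tau}]=-(\Lambda-1)KC'(K+).
\]
For $\tilde P$ there is no overshoot, so equality holds. For $P$ the inequality is strict for all but countably many $K$, since with positive probability a quick succession of upward jumps carries the price strictly across $K$. So $K^{1/(\Lambda-1)}C(K)$ increases strictly on $[1,\infty)$, while $K^{1/(\Lambda-1)}\tilde C(K)$ is constant there.
\end{proof}

\subsection{Compound Poisson Prices: a Continuum of Equivalent Markets}

The dilation in Theorem \ref{structure} does occur. The following family is an exponential counterpart of the coincidence between two-sided exponential and lattice walks found by Braverman et al.\ (1995).

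\begin{proposition}\label{family}
Fix $A,B,h>0$. For $e^{-h/2}<\rho<e^{h/2}$ let
\[
\psi_\rho(z):=\frac{Az}{z+\rho e^{h/2}(1-z)}-\frac{Bz}{z+\rho e^{-h/2}(1-z)}.
\]
These are the exponents of distinct compound Poisson markets with double exponential jumps. All of them are procurement equivalent to the lattice market with exponent
\[
\psi(z):=A\,\frac{e^{hz}-1}{e^h-1}+B\,\frac{e^{-hz}-1}{1-e^{-h}}.
\]
\end{proposition}

\begin{proof}
Put $\rho_\pm:=\rho e^{\pm h/2}$, so that $\rho_-<1<\rho_+$, and $l_\pm:=\rho_\pm/|\rho_\pm-1|$. Then
\[
\psi_\rho(z)=\frac{A}{\rho_+-1}\,\frac{z}{l_+-z}-\frac{B}{1-\rho_-}\,\frac{z}{l_-+z},\qquad l_+>1,\quad l_->0,
\]
which proves the first claim. For the lattice market, $e^{hz}=(1+we^{h/2})/(1+we^{-h/2})$, so its symbol is
\[
\Phi(w)=\frac{Aw}{w+e^{h/2}}-\frac{Bw}{w+e^{-h/2}}.
\]
The symbol of $\psi_\rho$ is $\Phi(w/\rho)$. As $\Phi$ is holomorphic in $e^{-h/2}<|w|<e^{h/2}$, formula \eqref{fourier} and Cauchy's theorem show that all these markets have the same $m$. They all have $\delta=A-B$, so Lemma \ref{atm} applies.
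\end{proof}

Thus one cannot drop $\tilde I=\R$ from (a), nor $\sigma>0$ from (b), nor the exclusion of rational exponents from (c). For small $h$ the parameters $l_\pm$ are large. So in (a), exponential moments up to any fixed order would not be enough.

\subsection{Normal Inverse Gaussian Prices: Twin Markets}

Without meromorphy, identification can fail even for prices of infinite variation in a standard parametric family. Fix $A>0$ and $-\pi/4<\zeta_0<0<\zeta_1<\pi/4$ with $\zeta_0+\zeta_1\ne0$. For $|\phi|<\pi/4$ put
\begin{align*}
x_\phi(z)&:=(1-z)\sin(\zeta_0+\phi)+z\sin(\zeta_1+\phi),\\
\psi_\phi(z)&:=A\Big(\cos\zeta_0-x_\phi(z)\sin\phi-\sqrt{1-x_\phi(z)^2}\,\cos\phi\Big).
\end{align*}
This is a normal inverse Gaussian exponent, finite near $[0,1]$, with $\delta=A(\cos\zeta_0-\cos\zeta_1)\ne0$. Different $\phi$ give different laws, because $\arg(-\psi_\phi(iu))\to\phi$ as $u\to+\infty$.

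\begin{proposition}
If $|\phi|,|\tilde\phi|<\pi/4$ and $\phi+\tilde\phi=-(\zeta_0+\zeta_1)/2$, then the markets with exponents $\psi_\phi$ and $\psi_{\tilde\phi}$ are procurement equivalent.
\end{proposition}

\begin{proof}
Substitute $x_\phi(z)=\sin(\zeta+\phi)$ with $|\re\zeta+\phi|<\pi/2$. Then $\psi_\phi=A(\cos\zeta_0-\cos\zeta)$ and
\[
\frac z{1-z}=W_\phi(\zeta):=\frac{\sin\frac{\zeta-\zeta_0}2}{\sin\frac{\zeta_1-\zeta}2}\cdot\frac{\cos(\frac\zeta2+u_0)}{\cos(\frac\zeta2+u_1)},\qquad u_j:=\frac{\zeta_j}2+\phi.
\]
Use \eqref{mellin} on the vertical line through the point corresponding to $\zeta=0$. This line becomes the curve $\sin(\re\zeta+\phi)\cosh(\im\zeta)=\sin\phi$. Along it $\re\zeta$ lies between $0$ and $-\phi$, and it meets the real axis only at $0$. Between this curve and $i\R$ the function $W_\phi$ has no zeros or poles, $W'_\phi/W_\phi$ is bounded, and $\re\cos\zeta\ge\cos\phi\cosh(\im\zeta)$. Hence
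\[
m(t)=\frac1{2\pi i}\int_{i\R}e^{tA(\cos\zeta_0-\cos\zeta)}\,\frac{W'_\phi(\zeta)}{W_\phi(\zeta)}\,d\zeta.
\]
Passing from $\phi$ to $\tilde\phi$ replaces $(u_0,u_1)$ by $(-u_1,-u_0)$. Therefore
\[
\frac{W_{\tilde\phi}(\zeta)}{W_\phi(\zeta)}=\frac{\cos\zeta+\cos2u_1}{\cos\zeta+\cos2u_0}.
\]
This function is even, so its logarithmic derivative is odd and contributes nothing to the integral. Thus $\tilde m=m$. Since also $\tilde\delta=\delta$, Lemma \ref{atm} applies.
\end{proof}

\section{Conclusions and Future Research}\label{conclusions}

We have asked what the optimal procurement rules for a non-deteriorating commodity reveal about an exponential L\'evy spot price. Each firm uses only two numbers. Taken together, the firms reveal the growth rate and the at-the-money term structure. Within the classes of Theorem \ref{main}, this determines a non-monotone price law, apart from put--call duality in the martingale case.

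One part of the original model is not settled. We have not removed the regularity condition from Theorem \ref{main}(a). The excluded prices have no Brownian component and a purely singular L\'evy measure; an example is a driftless compound Poisson log-price with two incommensurable jump sizes. For them Lemma \ref{strip} is not available, and we do not know whether the conclusion holds.

Our proof rests on analytic continuation and gives no stability estimate. It would be useful to know which features of the price law can be recovered stably from finitely many firms. It would also be interesting to know whether, for a deteriorating commodity, the base inventory curve of a single firm identifies the price law.

\begin{thebibliography}{99}
\bibitem{BEK} Bank, P., \& El Karoui, N. (2004). A stochastic representation theorem with applications to optimization and obstacle problems. \emph{Ann.\ Probab.}, 32, 1030--1067.
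\bibitem{BH} Bouzianis, G., \& Hughston, L.P. (2019). Determination of the L\'evy exponent in asset pricing models. \emph{Int.\ J.\ Theor.\ Appl.\ Finance}, 22. arXiv:1811.07220.
\bibitem{Bo} Boyarchenko, S. (2004). Irreversible decisions and record-setting news principles. \emph{Amer.\ Econ.\ Rev.}, 94, 557--568.
\bibitem{BMS} Braverman, M.Sh., Mallows, C.L., \& Shepp, L.A. (1995). Characterization of probability law by absolute moments of its partial sums. \emph{Teor.\ Veroyatnost.\ i Primenen.}, 40, 270--285.
\bibitem{CD} Chaumont, L., \& Doney, R. (2020). On distributions determined by their upward, space-time Wiener--Hopf factor. \emph{J.\ Theoret.\ Probab.}, 33, 1011--1033.
\bibitem{CFS} Chiarolla, M.B., Ferrari, G., \& Stabile, G. (2015). Optimal dynamic procurement policies for a storable commodity with L\'evy prices and convex holding costs. \emph{European J.\ Oper.\ Res.}, 247, 847--858. arXiv:1409.0665.
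\bibitem{DK} Duistermaat, J.J., \& van der Kallen, W. (1998). Constant terms in powers of a Laurent polynomial. \emph{Indag.\ Math.}, 9, 221--231.
\bibitem{EH} Ekstr\"om, E., \& Hobson, D. (2011). Recovering a time-homogeneous stock price process from perpetual option prices. \emph{Ann.\ Appl.\ Probab.}, 21, 1102--1135.
\bibitem{FM} Fajardo, J., \& Mordecki, E. (2006). Symmetry and duality in L\'evy markets. \emph{Quant.\ Finance}, 6, 219--227.
\bibitem{FS} Ferrari, G., \& Salminen, P. (2016). Irreversible investment under L\'evy uncertainty: an equation for the optimal boundary. \emph{Adv.\ Appl.\ Probab.}, 48, 298--314.
\bibitem{GKTY} Guo, X., Kaminsky, P., Tomecek, P., \& Yuen, M. (2011). Optimal spot market inventory strategies in the presence of cost and price risk. \emph{Math.\ Methods Oper.\ Res.}, 73, 109--137.
\bibitem{HH} Hoffmeyer, A., \& Houdr\'e, C. (2026). At-the-money short-time call-price asymptotics for new classes of exponential L\'evy models. arXiv:2603.14760.
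\bibitem{Kl} Klimmek, M. (2014). Parameter dependent optimal thresholds, indifference levels and inverse optimal stopping problems. \emph{J.\ Appl.\ Probab.}, 51, 492--511.
\bibitem{Kw} Kwa\'snicki, M. (2020). Random walks are determined by their trace on the positive half-line. \emph{Ann.\ H.\ Lebesgue}, 3, 1389--1397.
\bibitem{Mo} Mordecki, E. (2002). Optimal stopping and perpetual options for L\'evy processes. \emph{Finance Stoch.}, 6, 473--493.
\bibitem{MN} Muhle-Karbe, J., \& Nutz, M. (2011). Small-time asymptotics of option prices and first absolute moments. \emph{J.\ Appl.\ Probab.}, 48, 1003--1020.
\bibitem{Ne} Nevanlinna, R. (1970). \emph{Analytic Functions}. Springer.
\bibitem{PM} Pakovich, F., \& Muzychuk, M. (2009). Solution of the polynomial moment problem. \emph{Proc.\ London Math.\ Soc.}, 99, 633--657.
\bibitem{RS} Riedel, F., \& Su, X. (2011). On irreversible investment. \emph{Finance Stoch.}, 15, 607--633.
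\bibitem{Ru} Rudin, W. (1987). \emph{Real and Complex Analysis} (3rd ed.). McGraw-Hill.
\bibitem{Sa} Sato, K. (1999). \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press.
\bibitem{Wi} Widder, D.V. (1941). \emph{The Laplace Transform}. Princeton University Press.
\end{thebibliography}

\end{document}
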